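# Freezing the Step Size in Mehrotra-Type Predictor-Corrector Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi and Terlaky [9] proposed to fix the step size of Mehrotra's corrector first and to choose the barrier parameter afterwards. Their analysis of the undamped corrector uses a step of order $n^{-2}$, while their code first tries $0.99$. We ask which constant step sizes a feasible method can use throughout a run when the barrier parameter is its only control. The answer is governed by the *rest points*, at which the corrector vanishes. For each $\mu>0$ there is exactly one. It is an explicit convex combination of the central points with parameters $\varphi^{-2}\mu$ and $\varphi^2\mu$, where $\varphi$ is the golden ratio.

For every step size $\alpha\le 4/5$ and every starting point that is nearly at rest, a closed-form choice of the barrier parameter solves the problem in $O\big(\alpha^{-1}n^{3/2}\log\frac{(x^0)^Ts^0}{\epsilon}\big)$ iterations, with no line search. For every $\alpha\in(4/5,1]$ there are problems and starting points, as nearly at rest as one wishes, from which every sequence of barrier parameters leaves the negative infinity neighborhood. The same constant is the threshold for the neighborhood parameter $\gamma$. With suitable target steps, both algorithms of [9] are polynomial for each fixed $\gamma<4/5$, and both can stall at a non-optimal point when $\gamma>4/5$.

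**Keywords:** Linear Optimization, Mehrotra-Type Algorithm, Barrier Parameter, Constant Step Size, Polynomial Complexity.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

We study feasible interior-point methods for the Linear Optimization (LO) pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Since $s$ determines $y$, we write iterates as $z=(x,s)$. The set $\mathcal F^0$ of strictly feasible pairs is assumed to be nonempty. For every $\mu>0$ it then contains exactly one point $z^c(\mu)$ with $xs=\mu e$, and these points form the central path [7]. With $\mu_g=x^Ts/n$ and $\gamma\in(0,1)$, the negative infinity neighborhood of the path is

$$\mathcal N_\infty^-(\gamma)=\{z\in\mathcal F^0:\ x_is_i\ge\gamma\mu_g\ \text{for all } i\}.$$

All search directions below solve a system of the form

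$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{1}$$

In Mehrotra's method [5] the predictor $\Delta z^a$ corresponds to $r=-xs$. The corrector $\Delta z(\mu)$, along which the step is taken, corresponds to

$$r=\mu e-xs-\omega\,\Delta x^a\Delta s^a \tag{2}$$

with $\omega=1$. A step of size $\alpha$ changes $\mu_g$ into $(1-\alpha)\mu_g+\alpha\mu$.

Villas-Bôas and Perin [10] suggested keeping $\mu$ as a variable until the linear systems have been solved. Salahi and Terlaky [9] prescribe a target step $\alpha_t\in(0,1]$, solve

$$\min\{\mu:\ z+\alpha_t\Delta z(\mu)\in\mathcal N_\infty^-(\gamma)\}, \tag{3}$$

and then take the largest step that the neighborhood allows. Their Algorithm 1 has $\omega=1$ and $\alpha_t=\gamma^2/n^2$, and needs $O(n^2\log\frac n\epsilon)$ iterations if $\gamma<0.68$. Their Algorithm 2 has $\omega=\alpha_a$, the largest feasible predictor step, and $\alpha_t=\gamma^2/n$. It needs $O(n\log\frac n\epsilon)$ iterations if $\gamma<0.62$. Bounds of the same orders were obtained with safeguards in [8]. The undamped corrector is known to be far too long at times [1, 8], and the usual remedy is to scale it down [2, 8, 12].

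The implementation in [9] first tries $\alpha_t=0.99$, which is very far from $\gamma^2/n^2$. This suggests the following question.

> *Can the step size of the undamped corrector be frozen at a constant, so that only the barrier parameter is ever chosen? If so, at which constants?*

For the plain Newton direction, full steps near the central path are classical [3, 6, 7]. That argument cannot work here: at some central points no step of size $12/(n-3)$ or more is strictly feasible, whatever $\mu$ is (Lemma 7.1). The reason is that Mehrotra's corrector does not in general vanish on the central path. We find the curve on which it does vanish, and show that this curve can be followed with any constant step $\alpha\le4/5$. We also show that no rule for the barrier parameter achieves this from all nearby starting points when $\alpha>4/5$. We are not aware of an earlier description of this curve, or of a polynomial algorithm that takes constant steps along the undamped corrector.

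Section 2 describes the rest points. Section 3 presents the algorithm and its complexity, and Section 4 shows that the bound $4/5$ on the step is sharp. Section 5 replaces the constants $0.68$ and $0.62$ by the sharp value $4/5$. Section 6 contains closing remarks, and two auxiliary lemmas are proved in the Appendix.

**Some Notations:**

- Products, quotients and powers of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $e_i$ is a unit vector.
- $v=\sqrt{xs}$, $d=\sqrt{x/s}$ and $D=\operatorname{diag}(d)$.
- $P$ is the orthogonal projector onto $\ker(AD)$, and $R=2P-I$. The matrix $R$ is orthogonal.
- $\rho=(Rv)/v$ and $q=\rho/\sqrt5$.
- $\varphi=(1+\sqrt5)/2$.
- For $v>0$ and a subspace $L$, $LO(v,L)$ is the problem with $\ker A=L$, $b=Av$ and $c=v$. Its feasible pairs are the nonnegative points of $(v+L)\times(v+L^\perp)$. At the point $(v,v)$, $P$ is the projector onto $L$.
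- $\omega=1$ everywhere except in Section 5.

## 2 Rest Points of the Corrector

With $w=r/v$, the solution of (1) satisfies

$$\Delta x=dPw,\qquad \Delta s=d^{-1}(I-P)w,\qquad \Delta x\Delta s=\tfrac14\big(w^2-(Rw)^2\big). \tag{4}$$

For the predictor $w=-v$, so

$$\Delta x^a=-\tfrac12x(e+\rho),\qquad \Delta s^a=-\tfrac12s(e-\rho),\qquad \alpha_a=\frac2{1+\|\rho\|_\infty}\le1. \tag{5}$$

The right-hand side (2) equals $\mu e-F(z)$, where

$$F(z):=xs+\Delta x^a\Delta s^a=\tfrac54v^2(e-q^2). \tag{6}$$

Note that $e^TF=x^Ts$ and $F\le\frac54xs$. We call $z\in\mathcal F^0$ a *rest point* for $\mu$ if $\Delta z(\mu)=0$, that is, if $F(z)=\mu e$.

**Theorem 2.1** *For every $\mu>0$ there is exactly one rest point, namely*

$$z^*(\mu)=\frac{\varphi\,z^c(\varphi^{-2}\mu)+\varphi^{-1}z^c(\varphi^2\mu)}{\sqrt5}. \tag{7}$$

**Proof:** Along the predictor line,

$$(x+\alpha\Delta x^a)(s+\alpha\Delta s^a)=(1-\alpha)xs+\alpha^2\Delta x^a\Delta s^a .$$

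This equals $\alpha^2F(z)$ at the two roots $\alpha_1=\varphi^{-1}$ and $\alpha_2=-\varphi$ of $\alpha^2=1-\alpha$. Suppose that $F(z)=\mu e$. At either root, the numbers $1+\alpha\Delta x_i^a/x_i$ and $1+\alpha\Delta s^a_i/s_i$ have a positive product and the positive sum $2-\alpha$, so both are positive. Hence $z+\alpha_j\Delta z^a=z^c(\alpha_j^2\mu)$ for $j=1,2$. Eliminating $\Delta z^a$ gives (7).

Conversely, define $z$ by (7). Since $\varphi+\varphi^{-1}=\sqrt5$, we have $z\in\mathcal F^0$. Put $\Delta z=(z^c(\varphi^{-2}\mu)-z^c(\varphi^2\mu))/\sqrt5$, so that $z+\alpha_j\Delta z=z^c(\alpha_j^2\mu)$. The polynomial

$$(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)-\alpha^2\mu$$

vanishes at $\alpha_1$ and $\alpha_2$, so it equals $x_is_i(1-\alpha-\alpha^2)$. Comparing linear terms gives $\Delta z=\Delta z^a$. Comparing quadratic terms gives $F(z)=\mu e$. □

**Remark 2.2** A rest point thus lies on a chord of the central path, and its predictor runs along that chord. It may be far from the path. Its products $x_is_i$ are at least $\frac45\mu$, and in the problem $\Pi_0$ of Section 4 they take both the value $\frac45\mu$ and the value $\frac{n+16}{20}\mu$.

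## 3 Algorithmic Scheme

For $z\in\mathcal F^0$ and $\mu>0$ we measure how far $z$ is from being at rest by

$$\delta(z,\mu)=\|v\|_\infty\left\|\frac{e-F(z)/\mu}{v}\right\|\ \ge\ \left\|e-\frac{F(z)}\mu\right\|. \tag{8}$$

We also put $U(z,\mu)=\max_ix_is_i/\mu$. The analysis rests on an exact formula for the change of $F$ in one step. A superscript $+$ marks quantities at the new point.

**Lemma 3.1** *Let $z\in\mathcal F^0$, $g\in R^n$ and $t>0$. Suppose that $x^+=d(v+tPg)$ and $s^+=d^{-1}(v+t(I-P)g)$ are positive. Put $\tilde g=Rg$ and $p=R(q^+\tilde g)$. Then*

$$\big(v+\tfrac t2g\big)q^+=vq+\tfrac t2p, \tag{9}$$

$$\tfrac45F^+=\tfrac45F+tv(g-qp)-E,\qquad E:=\tfrac{t^2}4\Big(p^2-g^2+\big(e-(q^+)^2\big)\tilde g^2\Big). \tag{10}$$

**Proof:** By (5), every point of $\mathcal F^0$ satisfies $A(x\rho)=-b$ and $s\rho-c\in\operatorname{range}(A^T)$. Therefore

$$w_1:=d^{-1}(x^+q^+-xq)=\big(v+\tfrac t2(g+\tilde g)\big)q^+-vq$$

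lies in $\ker(AD)$, while

$$w_2:=d(s^+q^+-sq)=\big(v+\tfrac t2(g-\tilde g)\big)q^+-vq$$

is orthogonal to $\ker(AD)$. Hence $w_1+w_2=R(w_1-w_2)$, which is (9). Next, $(v^+)^2=(v+\frac t2g)^2-\frac{t^2}4\tilde g^2$. Together with (6) and (9) this gives

$$\tfrac45F^+=\big(v+\tfrac t2g\big)^2-\big(vq+\tfrac t2p\big)^2-\tfrac{t^2}4\big(e-(q^+)^2\big)\tilde g^2 .$$

Expanding the squares yields (10). □

**Lemma 3.2** *Let $0<\alpha\le4/5$ and $\delta(z,\mu)\le1/10$. Then $z^+=z+\alpha\Delta z(\mu)$ lies in $\mathcal F^0$, and*

$$\delta\big(z^+,(1-\theta)\mu\big)\le\frac1{10}\qquad\text{for}\qquad\theta=\frac{\alpha}{100\,U(z,\mu)\sqrt n}.$$

**Proof:** After multiplying $c$, $s$ and $\mu$ by a common factor we may assume that $\mu=5/4$. Put

$$t=\tfrac54\alpha\le1,\qquad g=\frac{e-\frac45F}{v},\qquad M=\|v\|_\infty,\qquad \sigma=\frac1{10M}.$$

The step then has the form used in Lemma 3.1, with $\|g\|=\|\tilde g\|\le\sigma$. Moreover $\theta\sqrt n=t\sigma^2$. By (6),

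$$v_i^2(1-q_i^2)=1-v_ig_i\ge0.9. \tag{11}$$

Thus $|q_i|<1$ and $v_i^2\ge0.9$, which implies $\sigma\le v_i/9$ and $\sigma^2\le1/90$.

Both numbers $v_i+\frac t2(g_i\pm\tilde g_i)$ are within $t\sigma$ of $v_i$. They are therefore positive, so $z^+\in\mathcal F^0$. Their geometric mean $v_i^+$ satisfies

$$|v_i^+-v_i|\le t\sigma\le v_i/9. \tag{12}$$

We next bound $q^+$. At an index where $|q^+_i|$ is largest, (9) gives

$$\big(v_i-\tfrac\sigma2\big)\|q^+\|_\infty\le v_i+\tfrac\sigma2\|q^+\|_\infty .$$

Hence $\|q^+\|_\infty\le9/8$ and $\|p\|\le9\sigma/8$. With $f=(1-t)g+tqp$, identity (10) reads

$$e-\tfrac45F^+=vf+E. \tag{13}$$

Here $|v_if_i|\le9/80$ and $|E_i|\le\sigma^2\le1/90$, so $(v_i^+)^2(1-(q_i^+)^2)\ge7/8$. By (12),

$$1-(q_i^+)^2\ge\frac78\cdot\frac{81}{100M^2}\ge70\sigma^2 .$$

This improves the previous estimates to

$$\|p\|^2\le(1-70\sigma^2)\sigma^2,\qquad\|f\|\le\sigma,\qquad\|E\|\le\tfrac34t\sigma^2. \tag{14}$$

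Now let $g'=((1-\theta)e-\frac45F^+)/v^+$. By (13),

$$g'=f+\frac{E'}v,\qquad E':=\frac v{v^+}\big((v-v^+)f+E-\theta e\big).$$

By (12) and (14), $\|E'\|\le\frac98(1+\frac34+1)t\sigma^2\le3.1\,t\sigma^2$. The Cauchy–Schwarz inequality gives

$$(g_i')^2\le\Big(1-t+tq_i^2+\frac{0.9\,t}{v_i^2}\Big)\Big((1-t)g_i^2+tp_i^2+\frac{(E_i')^2}{0.9\,t}\Big),$$

and the first factor is at most $1$ by (11). Summing over $i$ and using (14), we obtain

$$\|g'\|^2\le\sigma^2\big(1-70t\sigma^2+11t\sigma^2\big),\qquad\text{so}\qquad\|g'\|\le\sigma(1-29t\sigma^2).$$

Finally, $\|v^+\|_\infty\le M(1+10t\sigma^2)$ by (12), and $\theta\le t\sigma^2$. Therefore

$$\delta\big(z^+,(1-\theta)\mu\big)=\frac{\|v^+\|_\infty\|g'\|}{1-\theta}\le\frac1{10}\cdot\frac{(1+10t\sigma^2)(1-29t\sigma^2)}{1-t\sigma^2}\le\frac1{10}.\qquad\square$$

The algorithm below follows the pattern of the full-step methods in [3, 7]. As in [9], the barrier parameter is chosen after the predictor is known. The $n$ quadratic inequalities of (3) are replaced by a single one, because $\delta(z,\mu)^2$ is a convex quadratic function of $1/\mu$.

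> **Algorithm F**
>
> **Input:** a step size $\alpha\in(0,4/5]$; an accuracy $\epsilon>0$; a point $z^0\in\mathcal F^0$ with $\delta(z^0,\mu)\le1/10$ for some $\mu>0$.
>
> **while** $x^Ts>\epsilon$ **do**
>
> - **Predictor Step.** Compute $\Delta z^a$ and $F(z)$.
> - **Corrector Step.** Find the smallest $\mu>0$ with $\delta(z,\mu)\le1/10$, and set $z:=z+\alpha\Delta z(\mu)$.
>
> **end**

**Theorem 3.3** *Algorithm F is well defined, and its iterates lie in $\mathcal N_\infty^-(0.65)$. Its barrier parameters satisfy*

$$\mu_{k+1}\le\Big(1-\frac\alpha{100\,U(z^k,\mu_k)\sqrt n}\Big)\mu_k,\qquad U(z^k,\mu_k)\le1.1\,n. \tag{15}$$

*If $(x^0)^Ts^0>\epsilon$, the number of iterations is at most*

$$\left\lceil\frac{110\,n^{3/2}}\alpha\log\frac{2(x^0)^Ts^0}\epsilon\right\rceil .$$

**Proof:** By induction, Lemma 3.2 shows that the algorithm is well defined and gives the first inequality in (15). By (8), $0.9\mu_k\le F_i(z^k)\le1.1\mu_k$. Hence

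$$0.9\,n\mu_k\le(x^k)^Ts^k\le1.1\,n\mu_k,\qquad x_i^ks_i^k\ge\tfrac45F_i(z^k)\ge0.72\,\mu_k .$$

These inequalities give the bound on $U$ and the claim about the neighborhood. They also give

$$(x^k)^Ts^k\le\frac{11}9\Big(1-\frac\alpha{110\,n^{3/2}}\Big)^k(x^0)^Ts^0,$$

from which the iteration bound follows. □

**Remark 3.4** By Theorem 2.1 and continuity, sufficiently accurate approximations of two central points give a starting point for any problem. When the analytic center of the primal feasible region is known, Lemma 7.2 gives an explicit one. This covers Karmarkar's canonical form [4].

**Remark 3.5** In $\mathcal N_\infty^-(\gamma)$ one has $\|\Delta x^a\Delta s^a\|_\infty=O(\mu_g^2)$ as $\mu_g\to0$, with a problem-dependent constant [11, Chapter 7]. Hence $U(z^k,\mu_k)\le1.2$ for all large $k$. From then on, (15) is the usual short-step rate $1-\Omega(\alpha/\sqrt n)$.

## 4 Step Sizes Larger than 4/5

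In this section $\alpha\in(4/5,1]$ is fixed, and $t=\frac54\alpha>1$. A *run* is a sequence $z^{k+1}=z^k+\alpha\Delta z^k(\mu_k)$ with arbitrary real numbers $\mu_k$. The construction has three parts: an unstable rest point, an extra constraint that the growing oscillation violates, and a block that prevents the barrier parameter from changing.

Choose an integer $\ell\ge5$ so large that

$$\lambda:=t-1+t\beta^2>1,\qquad\text{where}\quad\beta=\sqrt{\ell/(\ell+16)}.$$

In $R^\ell$ define

$$\hat q=(\beta,\beta,-\beta,-\beta,0,\dots,0),\qquad\hat v=\big(\tfrac54(e-\hat q^2)\big)^{-1/2},\qquad\hat a=\sqrt5\,\hat q\hat v,$$

$$h=\tfrac12(1,-1,1,-1,0,\dots,0),\qquad L_0=\operatorname{span}\{\hat v+\hat a,h\},\qquad\Pi_0=LO(\hat v,L_0).$$

The value of $\beta$ ensures that $\|\hat a\|=\|\hat v\|$, so $\hat v-\hat a\in L_0^\perp$. At $(\hat v,\hat v)$ we therefore have $R\hat v=\hat a$, $q=\hat q$ and $F=e$. We describe the feasible pairs of $\Pi_0$ by the coordinate $\xi=x+s-2\hat v$.

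**Lemma 4.1** *Near $\xi=0$, one step on $\Pi_0$ with $\mu=1$ is a smooth map $\Phi$ with $\|\Phi(\xi)-J\xi\|\le C\|\xi\|^2$ for some constant $C$. The matrix $J$ satisfies $\|J\|\le\lambda$ and $Jh=-\lambda h$.*

**Proof:** Let $Q=\operatorname{diag}(\hat q)$, and let $R$ be taken at $(\hat v,\hat v)$. Lemma 3.1, applied to the displacement $\xi$, gives

$$F=e+\tfrac54\hat v\big(\xi-(QR)^2\xi\big)+O(\|\xi\|^2).$$

The corrector satisfies $\Delta x+\Delta s=(e-F)/\hat v+O(\|\xi\|^2)$. Hence $J=(1-t)I+t(QR)^2$, and $\|J\|\le\lambda$.

For $h'=\frac12(1,-1,-1,1,0,\dots,0)$ we have $Rh=h$, $Qh=\beta h'$, $Rh'=-h'$ and $Qh'=\beta h$. Thus $(QR)^2h=-\beta^2h$ and $Jh=-\lambda h$. □

**Lemma 4.2** *There is a constant $C_0$, depending only on $\alpha$, with the following property. For every $\eta>0$ there are a problem $\Pi$, a point $z^0\in\mathcal F^0$ and an integer $T$ such that*

$$\|F(z^0)-e\|\le\eta,\qquad\tfrac12\le x_i^0s_i^0\le C_0\quad\text{for all }i,$$

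*and the run with $\mu_k\equiv1$ leaves $\mathcal F^0$ within $T$ steps.*

**Proof:** Fix $\kappa\in(0,1)$ with $(1-\kappa)\sqrt\lambda>1$. Then also $1+\kappa<\sqrt\lambda$. Fix $\tau>0$ such that $8C\tau\le\kappa(\lambda-1)$, and such that the ball $\|\xi\|\le2\tau$ consists of strictly feasible points at which Lemma 4.1 applies. For large $T$ put

$$G=\sqrt\lambda/\tau,\qquad N=\lceil\lambda^{4T/3}\rceil,\qquad\tau_k=\tau\lambda^{k-T}.$$

The constants in $O(\cdot)$ below depend only on $\alpha$. Note that $\sum_{k<T}\tau_k\le\tau/(\lambda-1)$, and that $T^2/N=o(\tau_0)$ as $T\to\infty$.

The problem $\Pi$ consists of $N$ copies of $\Pi_0$ and one more variable, indexed by $0$. Precisely, $\Pi=LO((1,\hat v,\dots,\hat v),L)$ with

$$L=\Big\{\Big(\tfrac GN\textstyle\sum_{j}h^T\zeta^j,\ \zeta^1,\dots,\zeta^N\Big):\ \zeta^1,\dots,\zeta^N\in L_0\Big\}.$$

Consider points at which all $N$ blocks equal the same pair $(x,s)$. Steps preserve this symmetry, since (1) has a unique solution. The feasibility equations say that

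$$x\in\hat v+L_0,\qquad\tilde s:=s+\tfrac GN(s_0-1)h\in\hat v+L_0^\perp,\qquad x_0=1+Gh^T\xi,$$

where $\xi=x+\tilde s-2\hat v$. We start from

$$\xi^0=-\tau(-\lambda)^{-T}h,\qquad x=\hat v+\xi^0,\qquad s=\hat v,\qquad s_0=1,$$

which is strictly feasible for large $T$. Then $\|J^k\xi^0\|=\tau_k$ and $J^T\xi^0=-\tau h$.

Suppose that $z^0,\dots,z^T\in\mathcal F^0$. We claim that, if $T$ is large,

$$\|\xi^k-J^k\xi^0\|\le\kappa\tau_k\quad\text{and}\quad s_0^k\le T^2\qquad(0\le k\le T). \tag{16}$$

This is clear for $k=0$. Assume it for all $j\le k$, where $k<T$, and consider such an iterate $j$. We have $\|\xi^j\|\le2\tau_j$ and $|x_0-1|\le(1+\kappa)/\sqrt\lambda<1$, so $x_0$ is bounded away from zero.

Let (1) have the right-hand side $r$ on each block and $r_0$ on the extra variable. Then $\Delta x_0=Gh^T\Delta x$ and $\Delta s_0=(r_0-s_0\Delta x_0)/x_0$. The vectors $\Delta x\in L_0$ and $\Delta\tilde s=\Delta s+\frac GN\Delta s_0h\in L_0^\perp$ solve

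$$\tilde s\Delta x+x\Delta\tilde s=r+\tfrac GN\big((s_0-1)\,h\Delta x+\Delta s_0\,hx\big).$$

If $r=O(1)$ and $r_0=O(T^2)$, this is the Newton system of $\Pi_0$ at $(x,\tilde s)$, with matrix and right-hand side perturbed by $O(T^2/N)$. The unperturbed system has a uniformly bounded inverse. We apply this first to the predictor, which gives $F_0=O(T^2)$, and then to the corrector. On each block, both directions and the vector $F$ agree with those of $\Pi_0$ up to $O(T^2/N)$. In particular,

$$\xi^{j+1}=\Phi(\xi^j)+O(T^2/N).$$

By Lemma 4.1,

$$\|\xi^{k+1}-J^{k+1}\xi^0\|\le\sum_{j\le k}\lambda^{k-j}\big(4C\tau_j^2+O(T^2/N)\big)\le\tau_k\Big(\frac{4C\tau}{\lambda-1}+O\big(T^2\lambda^{-T/3}\big)\Big)\le\kappa\tau_{k+1}.$$

At the rest point of $\Pi_0$ we have $h^T\Delta x^a=0$ and $\Delta x=0$. Hence at iterate $j$ both $\Delta x_0^a$ and $\Delta x_0$ are $O(\tau_j)$. It follows that $F_0=x_0s_0(1+O(\tau_j))$, and

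$$s_0^{j+1}=s_0+\alpha\,\frac{1-F_0-s_0\Delta x_0}{x_0}\le\big(1+O(\tau_j)\big)s_0^j+O(1).$$

Thus $s_0^{k+1}=O(T)\le T^2$, and (16) is proved.

For $k=T$, (16) gives $x_0^T\le1-(1-\kappa)\sqrt\lambda<0$. This is a contradiction, so the run leaves $\mathcal F^0$ within $T$ steps.

Finally, the estimates for $j=0$ show that every entry of $F(z^0)-e$ is $O(\tau_0)$. Hence $\|F(z^0)-e\|=O(\sqrt N\tau_0)=O(\lambda^{-T/3})$. As $T\to\infty$, the initial products tend to $1$ or to the entries of $\hat v^2$. This proves the remaining claims. □

The next family of problems is also used in Section 5. A *pattern* is a triple of vectors $(\hat v,\hat a,\hat u)$ such that $\hat v>0$, $\|\hat a\|=\|\hat v\|$, $\hat a\ne-\hat v$, and $\hat u$ is a unit vector orthogonal to $\hat v$ and $\hat a$. For $K\ge4$, let $v$, $a$ and $\bar u$ be their $K$-fold repetitions. Let $i$ and $j$ be the positions of two copies of the first coordinate, and put

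$$u=e_i-e_j+\bar u/\sqrt K,\qquad B_K=LO\big(v,\operatorname{span}\{v+a,u\}\big).$$

Then $u$ is orthogonal to $v$ and $a$, and

$$\|u\|^2=3,\qquad u_i\ge\tfrac12,\qquad u_j\le-\tfrac12,\qquad u_i-u_j=2.$$

At the point $(v,v)$ we have $Rv=a$. If $w$ is the $K$-fold repetition of $\hat w$, then

$$u^Tw=\sqrt K\,\hat u^T\hat w. \tag{17}$$

In this section we take $\hat v$ and $\hat a$ from $\Pi_0$. Since $\hat q$ has three distinct entries, the vector $\hat v^{-2}=\frac54(e-\hat q^2)$ is not in the span of $e$ and $\hat q$. Hence $\hat v^{-1}\notin\operatorname{span}\{\hat v,\hat a\}$, and we choose $\hat u$ with $\hat u^T\hat v^{-1}>0$.

**Lemma 4.3** *Fix $\gamma\in(0,1)$, an integer $T$, and a problem $\Pi$ with a strictly feasible starting point. Start the direct sum of $\Pi$ and $B_K$ from that point and $(v,v)$. As $K\to\infty$, uniformly over all runs with $z^0,\dots,z^T\in\mathcal N_\infty^-(\gamma)$,*

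$$\mu_k=1+O(K^{-1/2})\quad(k<T),\qquad\mu_g(z^k)=1+O(K^{-1/2})\quad(k\le T).$$

**Proof:** Let $(x,s)$ denote the $B_K$ part of $z^k$, and keep $v$ for its initial value. We show by induction on $k$ that

$$\|x-v\|+\|s-v\|=O(1),\qquad\mu_g=1+O(K^{-1/2}),$$

with constants that may depend on $k$ but not on $K$. This holds for $k=0$, since the entries of $v^2$ have mean $1$.

Assume it for some $k<T$. The entries of $x$ and $s$ are bounded above. By the neighborhood condition they are also bounded away from zero. Hence the solution of (1) has norm $O(\|r\|)$. The predictor computed at $(v,v)$ has bounded entries, so it satisfies the predictor system at $(x,s)$ up to a residual of norm $O(1)$. The two predictors therefore differ by $O(1)$ in norm, and $\|F-e\|=O(1)$.

Put $\nu=|\mu_k-1|$. The corrector has norm $O(1+\nu\sqrt K)$. Write $\Delta x=c_1(v+a)+c_2u$. The two terms are orthogonal and $\|v+a\|$ is of exact order $\sqrt K$, so $c_1=O(1+\nu)$. The next iterate is positive at the positions $i$ and $j$, which gives $c_2=O(1+\nu)$.

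From $u^T\Delta s=0$ and $u^T(v+a)=0$ we get

$$(\mu_k-1)\,u^Tx^{-1}+u^T\frac{e-F}x=c_1u^T\Big(\Big(\frac sx-e\Big)(v+a)\Big)+c_2u^T\Big(\frac sx\,u\Big)=O(1+\nu).$$

The second term on the left is $O(1)$. By (17), $u^Tx^{-1}=\sqrt K\,\hat u^T\hat v^{-1}+O(1)$. Therefore $\nu=O(K^{-1/2})$. The corrector then has norm $O(1)$, and the induction hypothesis holds for $k+1$. □

**Theorem 4.4** *Let $\alpha\in(4/5,1]$, $\gamma\in(0,1)$ and $\eta>0$. There are an LO problem and a point $z^0\in\mathcal F^0$ with $\delta(z^0,1)\le\eta$ such that no sequence of real barrier parameters keeps the run from $z^0$ in $\mathcal N_\infty^-(\gamma)$.*

**Proof:** Take $\Pi$ and $T$ from Lemma 4.2, and form the direct sum with $B_K$. All initial products lie in a positive interval that depends only on $\alpha$, and $F=e$ on $B_K$. If the tolerance in Lemma 4.2 is small enough, then $\delta(z^0,1)\le\eta$ for every $K$.

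Suppose that for every $K$ some run stays in the neighborhood for $T$ steps, and let $K\to\infty$. By Lemma 4.3, $\mu_k\to1$ and $\mu_g(z^k)\to1$. Let $\bar z^k$ be the run on $\Pi$ with $\mu_k\equiv1$. Assume that $\bar z^k$ is strictly feasible and is the limit of the $\Pi$ parts of $z^k$, as is the case for $k=0$. By continuity, $\bar z^{k+1}$ is the limit of the $\Pi$ parts of $z^{k+1}$. It is thus nonnegative with products at least $\gamma$, so it is strictly feasible. Hence $\bar z^0,\dots,\bar z^T\in\mathcal F^0$, contrary to Lemma 4.2. □

Theorems 3.3 and 4.4 together answer the question of the introduction.

**Corollary 4.5** *Let $\alpha\in(0,1]$ and $\gamma\in(0,0.65]$. The following are equivalent.*

1. *There is an $\eta>0$ such that, for every LO problem and every $z^0\in\mathcal F^0$ with $\delta(z^0,\mu)\le\eta$ for some $\mu>0$, some run with step size $\alpha$ stays in $\mathcal N_\infty^-(\gamma)$ and drives the gap to zero.*
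2. *$\alpha\le4/5$.*

## 5 The Neighborhood Parameter

We now return to Algorithm 1 ($\omega=1$) and Algorithm 2 ($\omega=\alpha_a$) of [9]. In this section $F=xs+\omega\Delta x^a\Delta s^a$, and we still have $F\le\frac54xs$. The first theorem uses the argument of [9] with different constants. If the infimum in (3) is not attained, the limiting trial point has zero gap, and we regard the problem as solved.

**Theorem 5.1** *Let $0<\gamma<4/5$ and $\kappa=1-\frac54\gamma$. Put $\bar n=n^2$ for Algorithm 1 and $\bar n=n$ for Algorithm 2, and let $\alpha_t=\gamma\kappa/(5\bar n)$. From any point of $\mathcal N_\infty^-(\gamma)$, the algorithm stops after $O\big(\frac{\bar n}{\gamma\kappa^2}\log\frac{(x^0)^Ts^0}\epsilon\big)$ iterations.*

**Proof:** Take $\mu=(1-\kappa/2)\mu_g$. In (4) the corrector has

$$w=\mu v^{-1}-\big(1+\tfrac\omega4\big)v+\tfrac\omega4\rho\,Rv .$$

For Algorithm 1 we have $\|\rho\|_\infty\le\sqrt{n/\gamma}$. For Algorithm 2, (5) gives $\omega\|\rho\|_\infty\le2$. In both cases $\|w\|^2\le9\bar n\mu_g/\gamma$. For $0<\alpha\le\alpha_t$ it follows that

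$$x_i^+s_i^+-\gamma\mu_g^+\ge\alpha\Big((1-\gamma)\mu-\frac\gamma4\mu_g\Big)-\frac{\alpha^2}4\|w\|^2\ge\alpha\mu_g\Big(\frac\kappa2-\frac{9\alpha\bar n}{4\gamma}\Big)\ge0 .$$

The products are positive along the whole segment, so $x^+$ and $s^+$ are positive. Thus $\mu$ is feasible for (3), and each iteration multiplies the gap by at most $1-\alpha_t\kappa/2$. □

**Theorem 5.2** *Let $\gamma\in(4/5,1)$, and consider either of the two algorithms.*

1. *There are a problem and a point of $\mathcal N_\infty^-(\gamma)$ that the algorithm never leaves, whatever the target step. For Algorithm 1 this also holds when $\gamma=4/5$.*
2. *There are a problem and a nonempty set of starting points in $\mathcal N_\infty^-(\gamma)$, open in $\mathcal F^0$, with the following property. No sequence of corrector steps with $\alpha_k>0$ and $\mu_k\le\mu_g(z^k)$ reduces the gap by one percent while its iterates stay in $\mathcal N_\infty^-(\gamma)$.*

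**Proof:** Both problems have the form $B_K$. The function $\Gamma(z)=x_is_i+x_js_j-2\gamma\mu_g$ is nonnegative on the neighborhood. One step gives

$$\Gamma(z^+)=\Gamma(z)-\alpha\big[2(1-\gamma)(\mu_g-\mu)+F_i+F_j-2\mu_g\big]+\alpha^2H, \tag{18}$$

where $H=\Delta x_i\Delta s_i+\Delta x_j\Delta s_j$. Suppose that $z=(v,v)$ and that $w$ in (4) is the repetition of $\hat w$. Then $\Delta x_i-\Delta x_j=\frac23u^Tw$, and (17) yields

$$H=\tfrac12\hat w_1^2-\big(\Delta x_i-\tfrac12\hat w_1\big)^2-\big(\Delta x_j-\tfrac12\hat w_1\big)^2\le\tfrac12\hat w_1^2-\tfrac29K(\hat u^T\hat w)^2. \tag{19}$$

*Part 1.* Take $\rho_2>1$. Let $\omega=1$ for Algorithm 1 and $\omega=2/(1+\rho_2)$ for Algorithm 2, and put

$$\psi(\rho)=\big(1+\tfrac\omega4(1-\rho^2)\big)^{-1}.$$

If $\rho_2$ is close to $1$, then $\psi$ is increasing on $[0,\rho_2]$, with $\psi(0)\le\gamma$, $\psi(1)=1$ and $\psi(\rho_2)<2-\gamma$. Choose $\rho_1\in[0,1)$ with $\psi(\rho_1)=\gamma$. For a large integer $l$, choose $\rho_3\in(1,\rho_2)$ with

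$$\gamma+\psi(\rho_2)+l\psi(\rho_3)=l+2 .$$

Let $\hat\rho=(\rho_1,\rho_2,\rho_3,\dots,\rho_3)\in R^{l+2}$, $\hat v^2=\psi(\hat\rho)$ and $\hat a=\hat\rho\hat v$. Then $\hat v^2+\frac\omega4(\hat v^2-\hat a^2)=e$, and summing the entries shows that $\|\hat a\|=\|\hat v\|$. Since $\hat\rho$ has three distinct entries, we can choose $\hat u$ with $\hat u^T\hat v^{-1}>0$, as in Section 4.

At $(v,v)$ we have $\mu_g=1$ and $\alpha_a=2/(1+\rho_2)$, so $F=e$. This point lies in $\mathcal N_\infty^-(\gamma)$ and has $\Gamma=0$. The corrector has $\hat w=(\mu-1)\hat v^{-1}$. For large $K$, (19) gives $H\le0$ for all $\mu$. By (18), every step with $\mu<1$ ends outside the neighborhood. Hence the solution of (3) is $\mu=1$, and the search direction is zero.

*Part 2.* In $R^{l+3}$ let

$$\hat v^2=(\gamma,2-\gamma,1,1,\dots,1),\qquad\hat\rho=(0,1,1,\bar\rho,\dots,\bar\rho),\qquad\bar\rho=\sqrt{1+\gamma/l},$$

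and let $\hat a=\hat\rho\hat v$. Then $\|\hat a\|^2=\|\hat v\|^2=l+3$. At $(v,v)$ we have $\mu_g=1$ and $\Gamma=0$, and $F$ is the repetition of $\hat F=\hat v^2(e+\frac\omega4(e-\hat\rho^2))$. Since $\alpha_a\to1$ as $l\to\infty$, we can fix $l$ with $\hat F_1=\gamma(1+\omega/4)>1$.

The vectors $e$, $\hat\rho$, $\hat\rho^2$ and $\hat v^{-2}$ are linearly independent. Indeed, the second and third coordinates show that $\hat v^{-2}$ cannot occur in a linear relation, and $\hat\rho$ has three distinct entries. Hence $\hat v$, $\hat a$, $\hat v^{-1}$ and $(\hat F-e)/\hat v$ are independent. Choose $\hat u$ orthogonal to the first two and with positive inner products with the last two.

For the right-hand side $r=-\sigma_1e-\sigma_2(F-\mu_ge)$, the quantity $H$ is a quadratic form in $(\sigma_1,\sigma_2)$. By (19) we can fix $K$ so that, at $(v,v)$, this form is negative on the segment $\sigma_1+\sigma_2=1$, $\sigma_1,\sigma_2\ge0$. By continuity there is a compact neighborhood $W\subset\mathcal F^0$ of $(v,v)$ on which the same holds, $F_i+F_j>2\mu_g$, and the gap varies by less than one percent.

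A corrector with $\mu\le\mu_g$ has $\sigma_1=\mu_g-\mu\ge0$ and $\sigma_2=1$. On $W$ its norm is $O(1+\sigma_1)$. By (18) there is a constant $c_0>0$ such that every such step from $W$ satisfies

$$\Gamma(z^+)\le\Gamma(z)-c_0\|z^+-z\| .$$

As long as the iterates are in $\mathcal N_\infty^-(\gamma)$, the steps up to and including a first exit from $W$ thus have total length at most $\Gamma(z^0)/c_0$. If $z^0$ is close enough to $(v,v)$, no exit can occur.

Finally, a short step from $(v,v)$ along the solution of (1) with $r=e-v^2$ ends in the interior of $\mathcal N_\infty^-(\gamma)$. So these starting points include a nonempty open set. □

## 6 Final Remarks

Mehrotra's undamped corrector vanishes on the curve (7), which in general differs from the central path. Along this curve a constant step suffices, and $4/5$ is the largest step that works for all problems and all starting points that are nearly at rest. The same constant is the threshold for the neighborhood parameter of the algorithms in [9].

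Theorem 3.3 requires a starting point that is nearly at rest, and Lemma 7.1 shows that some such condition is needed. Theorem 4.4 concerns a step that is never shortened, so it does not apply to the backtracking code of [9].

We do not know whether the exponent $3/2$ can be lowered for constant steps. We also do not know whether sufficiently short corrector steps with a fixed $\mu$ converge to $z^*(\mu)$ from every strictly feasible point.

## References

[1] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Applied Numerical Mathematics*, **59**, 1110–1119, 2009.

[2] M. Colombo and J. Gondzio. Further development of multiple centrality correctors for interior point methods. *Computational Optimization and Applications*, **41**, 277–305, 2008.

[3] C.C. Gonzaga. The largest step path following algorithm for monotone linear complementarity problems. *Mathematical Programming*, **76**, 309–332, 1997.

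[4] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, **4**, 373–395, 1984.

[5] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM Journal on Optimization*, **2**, 575–601, 1992.

[6] R.D.C. Monteiro and I. Adler. Interior path following primal-dual algorithms. Part I: Linear programming. *Mathematical Programming*, **44**, 27–41, 1989.

[7] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach.* Wiley, Chichester, 1997.

[8] M. Salahi, J. Peng, and T. Terlaky. On Mehrotra-type predictor-corrector algorithms. *SIAM Journal on Optimization*, **18**, 1377–1397, 2007.

[9] M. Salahi and T. Terlaky. Postponing the choice of the barrier parameter in Mehrotra-type predictor-corrector algorithms. *European Journal of Operational Research*, **182**, 502–513, 2007. Constants are quoted from AdvOl-Report 2005/16, McMaster University.

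[10] F.R. Villas-Bôas and C. Perin. Postponing the choice of penalty parameter and step length. *Computational Optimization and Applications*, **24**, 63–81, 2003.

[11] S.J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.

[12] Y. Zhang and D. Zhang. On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms. *Mathematical Programming*, **68**, 303–318, 1995.

## 7 Appendix

**Lemma 7.1** *For every $n\ge4$ there are a problem and a central point $z$ such that $z+\alpha\Delta z(\mu)\notin\mathcal F^0$ for all real $\mu$ and all $\alpha\ge12/(n-3)$.*

**Proof:** Let $l=n-3$ and

$$p=\big(\sqrt{l/8},-\sqrt{l/8},0,\tfrac12,\dots,\tfrac12\big),\qquad h=e_1+e_2-2e_3 .$$

Then $p^T(e-p)=0$, and $h$ is orthogonal to $p$ and $e$. Consider $LO(e,\operatorname{span}\{p,h\})$ at the point $(e,e)$. There $Pe=p$, so the corrector has $w=(\mu-1)e-p+p^2$. Since $p_3=0$, we get $\Delta x_3=-2h^Tw/6=-l/12$ for every $\mu$. □

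**Lemma 7.2** *Let $x^0>0$ satisfy $Ax^0=b$ and $(x^0)^{-1}\in\operatorname{range}(A^T)$. Let $\mu>0$ with $\mu\ge25\|x^0c\|$, and put $s^0=c+\mu(x^0)^{-1}$. Then $z^0\in\mathcal F^0$ and $\delta(z^0,\mu)\le1/10$.*

**Proof:** The vector $s^0$ is positive and dual feasible. Scale so that $\mu=1$, and put $\zeta=x^0c$. Then $v^2=e+\zeta$ with $\|\zeta\|\le0.04$, so $0.979\le v_i\le1.02$.

The vector $v^{-1}=d(x^0)^{-1}$ is orthogonal to $\ker(AD)$. Hence $p:=Pv=P(\zeta/v)$, and $\|p\|\le\|\zeta/v\|\le0.041$. Since $\Delta x^a\Delta s^a=p(v-p)$, we have

$$\frac{F-e}v=\frac\zeta v+p-\frac{p^2}v .$$

Therefore $\delta(z^0,1)\le1.02\,(0.082+0.002)<1/10$. □
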